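\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lev}{\operatorname{lev}}

\title{Optimal Transport on arbitrary graphs with weak random features:\\
approaching the cost of a latent matching in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fused Gromov-Wasserstein (FGW) distance compares graphs through both their
structure and their node features. For arbitrary graphs, the best known
algorithms with a small additive error take quasi-polynomial time. We show that
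{\bf very weak random features} allow one to compete with a latent matching in
polynomial time. Take any two $n$-node graphs with uniform weights and structure
matrices in $[0,1]$, and any bijection $\sigma$ between them. Give each node $d$
random bits, independent of the structure, with a known correlation $\tau$ to
those of its partner. If $d\ge c\,\eps^{-2}(\log^*n)^4$, we find with probability
$0.99$ a coupling whose FGW cost is at most that of $\sigma$ plus $\eps$, in time
$n^{O(\eps^{-2}\log(2/\eps\iota))}$, where $\iota=\min(1,d\tau^2)$. An
arbitrarily small constant amount of information per node is thus enough for
polynomial time. If the structural costs of true and false pairs are separated by
a constant gap, {\bf one noisy bit per node} suffices to recover $\sigma$ exactly
in polynomial time. When moreover nodes have well-separated neighborhoods, the
distortion is small and the trade-off parameter lies in a suitable range, this
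computes the FGW distance exactly.
\end{abstract}

\section{Introduction}

A molecule, a brain network or a social graph is described by two kinds of data:
attributes carried by the nodes, and relations among the nodes. Comparing two
such objects requires a correspondence between their nodes. Attributes alone give
a linear assignment problem, which is easy to solve but says little when they are
noisy. Relations alone give a quadratic assignment problem, which is informative
but hard.

\paragraph{Computing a transportation distance between graphs.}
Vayer, Chapel, Flamary, Tavenard and Courty \cite{vayer} combined the two in the
FGW distance, which interpolates between the Wasserstein and Gromov-Wasserstein
\cite{memoli,peyre} distances. Their experiments support the idea that the
combination is more useful than either part. Their conditional gradient solver is
only guaranteed to reach a stationary point, and they name computational
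complexity as a direction for further work. Exact computation is NP-hard
\cite{bgp}. The scheme of Arora, Frieze and Kaplan \cite{afk} for dense quadratic
assignment reaches additive error $\eps$ in time $n^{O(\eps^{-2}\log n)}$, and
Dahan, Grohe, Neuen and Novotn\'y \cite{dahan} obtain polynomial time for graphs
of bounded VC dimension. We ask whether fusion also has a computational benefit:
can features that are almost useless on their own make the structural problem
tractable, whatever the graphs?

\paragraph{Matching with both features and structures.}
Most guarantees for graph matching assume random edges. For correlated
Erd\H{o}s--R\'enyi graphs, polynomial time is achieved above Otter's threshold
\cite{mwxy}, and at any constant correlation when degrees are polynomial
\cite{dingli}. For Gaussian weights, a corrupted submatrix of sublinear size can
be tolerated \cite{li}. Huang, Tian and Yang \cite{huang} and Yarandi and
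Ganassali \cite{yarandi} study correlated Gaussian graphs with correlated
Gaussian features. We keep this type of feature model and drop the model for the
edges. Another related line of work solves worst-case Boolean problems from noisy
predictions of each variable \cite{cohenaddad,ghoshal}. Here a variable has $n$
possible values, and the features supply a constant amount of the $\log n$ nats
needed to name one.

\paragraph{Contributions.}
After describing the model (Section~\ref{sec:model}), we give two algorithms
(Section~\ref{sec:main}). The first applies to every pair of graphs with bounded
structure matrices and comes within $\eps$ of the cost of the latent matching. It
needs a constant amount of information per node, spread over a number of bits
polynomial in $\log^*n$. The second needs one bit per node and recovers the
latent matching under a deterministic separation condition. We know of no earlier
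polynomial-time guarantee for worst-case graphs with bounded feature information
per node. Section~\ref{sec:examples} gives examples.

Several ingredients come from earlier work: the enumeration of sampled pairs
\cite{afk}, the estimation of inner products with random signs \cite{ams}, the
use of boosting to build a distribution that passes a family of tests \cite{ttv},
and the amplification of a constant number of seeds over several rounds
\cite{dingli}. In \cite{dingli} the amplification relies on the randomness of the
edges. Our main observation is that it can be driven by the features instead.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and call an element of $[n]^2$ a \emph{pair}. For a
tensor $L$ and a matrix $X$, $(L\otimes X)_{ij}=\sum_{k,l}L_{ijkl}X_{kl}$. The
Frobenius product is $\ip{\cdot}{\cdot}$, the entrywise product is $\odot$, and
$\pi(S)=\sum_{(i,j)\in S}\pi_{ij}$. The iterated logarithm $\log^*n$ is the
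number of logarithms needed to bring $n\ge3$ to at most $1$. The letter $c$
denotes a large absolute constant that may change from line to line. Running
times count arithmetic operations and evaluations of elementary functions.

\section{Structured data with a latent matching}
\label{sec:model}

We consider two graphs on $[n]$ with uniform node weights. Their structures are
symmetric matrices $C_1,C_2\in[0,1]^{n\times n}$, for instance adjacency matrices
or shortest-path distances divided by the larger diameter. Fix $q\ge1$ and let
$L_{ijkl}=|C_1(i,k)-C_2(j,l)|^q$. Let $\Pi$ be the set of couplings, that is,
nonnegative matrices with all row and column sums equal to $1/n$. Given a feature
cost matrix $M$ and $\alpha\in[0,1]$, the FGW problem \cite{vayer} is
\[
 FGW_{q,\alpha}=\min_{\pi\in\Pi}E_\alpha(\pi),\qquad
 E_\alpha(\pi)=(1-\alpha)\ip{M}{\pi}+\alpha J(\pi),\qquad
 J(\pi)=\ip{L\otimes\pi}{\pi}.
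\]
A bijection $\sigma$ defines the coupling $\pi_\sigma$, which puts mass $1/n$ on
each \emph{true pair} $(i,\sigma(i))$.

An adversary first chooses $C_1$, $C_2$ and $\sigma$. The nodes of the two graphs
then receive features $a_i,b_j\in\{-1,1\}^d$. The couples
$(a_i^r,b_{\sigma(i)}^r)$, for $i\in[n]$ and $r\in[d]$, are independent, with
\[
 \E a_i^r=\E b_{\sigma(i)}^r=0,\qquad \E\, a_i^r b_{\sigma(i)}^r=\tau\in(0,1].
\]
The cost $M_{ij}$ is the fraction of coordinates in which $a_i$ and $b_j$ differ.
The algorithm sees the structures, the features and $\tau$, but not $\sigma$.

The mutual information between $a_i$ and $b_{\sigma(i)}$ is at most $d\tau^2$
nats. Other feature laws can be turned into bits. For Gaussian coordinates one
takes signs. For any known law of a dependent couple $(u,v)$, there are centered
functions $f,g$ with values in $[-1,1]$ and $\E f(u)g(v)>0$, and one draws signs
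with means $f(u)$ and $g(v)$.

The matrix $G=L\otimes\pi_\sigma$ is half the gradient of $J$ at the latent
matching. Its entry $G_{ij}$ compares node $i$ with node $j$ when the remaining
nodes are aligned by $\sigma$. We say that $\sigma$ is
\emph{$(\theta,\gamma)$-separated} if
\[
 G_{i\sigma(i)}\le\theta-\gamma\quad\text{and}\quad G_{ij}\ge\theta+\gamma
 \qquad\text{for all } i \text{ and all } j\ne\sigma(i).
\]
This condition concerns only the structures, and many bijections may satisfy it
at once.

\section{Fused Gromov-Wasserstein with weak features}
\label{sec:main}

\subsection{Arbitrary graphs}

\begin{theorem}[Weak features suffice for all graphs]
\label{thm:all}
Let $\eps,\delta\in(0,1)$ and $\iota=\min(1,d\tau^2)$, and assume
$d\ge c\,\eps^{-2}(\log^*n)^4$. There is a deterministic algorithm with running
time
\[
 n^{O\left(\eps^{-2}\log\frac{2}{\eps\iota\delta}\right)}
\]
that outputs a list of couplings with the following property. For every
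$C_1,C_2$ and $\sigma$, with probability at least $1-\delta$ over the features,
some $\pi$ in the list satisfies
\[
 |J(\pi)-J(\pi_\sigma)|\le\eps\qquad\text{and}\qquad
 |\ip{M}{\pi-\pi_\sigma}|\le\eps .
\]
On this event, for every $\alpha$, the best coupling in the list has cost at most
$E_\alpha(\pi_\sigma)+\eps$.
\end{theorem}

The benchmark is the latent matching. Whenever it is $\eps$-optimal, the
algorithm gives $FGW_{q,\alpha}$ within $2\eps$. For fixed $\eps$ and $\delta$,
the time is polynomial for every constant $\iota>0$, and it is $n^{o(\log n)}$ as
soon as $\iota=n^{-o(1)}$.

\subsection{Exact recovery from one bit}

An \emph{anchor} is a true pair that is given to the algorithm or guessed by it.

\begin{theorem}[One noisy bit]
\label{thm:bit}
Let $d=1$, fix $\theta,\gamma,\delta\in(0,1)$ and $\tau\in(0,1]$, and set
$k_0=\lceil c\gamma^{-2}\log\frac{2}{\gamma\tau\delta}\rceil$. There are
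randomized algorithms, depending on these parameters, such that the following
holds for all large $n$, all $C_1,C_2$ and every $(\theta,\gamma)$-separated
$\sigma$.
\begin{enumerate}
\item[(i)] Given $k_0$ independent uniformly random anchors, $\sigma$ is
recovered with probability at least $1-\delta$ using $O(\log\log n)$ evaluations
of $X\mapsto L\otimes X$ and $O(n^2(k_0+\log\log n))$ further operations.
\item[(ii)] Without anchors, $\sigma$ is recovered with probability at least
$1-\delta$ in time $n^{2k_0+O(1)}$.
\end{enumerate}
\end{theorem}

For $q=2$, evaluating $L\otimes X$ takes two matrix products \cite{peyre}, as in
one gradient computation of the solver of \cite{vayer}.

Call the second graph \emph{$s$-resolved} if
$\frac1n\sum_l|C_2(j,l)-C_2(j',l)|^q\ge2^{q-1}s$ for all $j\ne j'$. Since
$|u-v|^q\le2^{q-1}(|u|^q+|v|^q)$, this implies
\begin{equation}
\label{eq:resolved}
 (L\otimes\pi)_{ij}+(L\otimes\pi)_{ij'}\ge s
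 \qquad\text{for all }\pi\in\Pi,\ i\in[n],\ j\ne j'.
\end{equation}

\begin{corollary}[Exact computation of FGW]
\label{cor:exact}
Let $d=1$. Fix $s,\tau,\delta>0$ and $\alpha$ with
$0<1-\alpha\le10^{-3}s^2\tau$. Suppose that the second graph is $s$-resolved and
that $G_{i\sigma(i)}\le10^{-3}(1-\alpha)s\tau$ for all $i$. Then, with
probability tending to one, $\pi_\sigma$ is the unique minimizer of $E_\alpha$ on
$\Pi$. For large $n$, $FGW_{q,\alpha}$ is computed exactly in polynomial time
with probability at least $1-\delta$.
\end{corollary}

The proofs are in the supplementary material (Section~\ref{sec:proofs}).

\subsection{Optimization and algorithms}
\label{sec:algo}

\textbf{Estimating the gradient at the unknown matching.}
For a set $S$ of candidate pairs and a block $B\subset[d]$ of coordinates, define
\begin{equation}
\label{eq:estimator}
 \hat G(S,B)_{ij}=\frac{1}{n\tau|B|}\sum_{r\in B}\ \sum_{(k,l)\in S}
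 L_{ijkl}\,a_k^r b_l^r .
\end{equation}
False pairs contribute zero on average, so the mean is
$L\otimes(\one_S\odot\pi_\sigma)$. If $S$ has density $\eta$, an entry is
inaccurate with probability exponentially small in $\eta^{-1/2}$. A sparse
candidate set can therefore produce an exponentially sparser one. A constant
number of anchors $(k_t,l_t)_{t\le k_0}$ starts the process, through the
\emph{anchor estimate} $\frac1{k_0}\sum_tL_{ijk_tl_t}$ of $G_{ij}$.

Two difficulties remain. In an arbitrary graph, some nodes cannot be told apart,
so their candidate sets stop shrinking and keep adding noise. With a single bit,
the candidate sets depend on the features used in \eqref{eq:estimator}.
Algorithm~\ref{alg:levels} deals with the first difficulty and
Algorithm~\ref{alg:bit} with the second.

\medskip\noindent\textbf{Reweighting by levels.}
Let $\Lambda_1=(2/\eps\iota\delta)^{c}$ and
$\Lambda_{\ell+1}=\exp(\Lambda_\ell^{1/4})$, and let $h$ be the first index with
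$\Lambda_h>n^2$. For each $\ell\le h$, reserve $\lfloor2\ell^3/\eps\rfloor$
blocks of $\lceil\eps^2d/(8\ell^5)\rceil$ coordinates, all disjoint. Let
$M'_{ij}$ be the number of \emph{unreserved} coordinates in which $a_i$ and $b_j$
differ, divided by $d$.

The state of the algorithm consists of a probability distribution $\pi$ on pairs,
sets of pairs $U_1,\dots,U_h$, and matrices $\hat G_0,\dots,\hat G_h$ with
entries in $[0,1]$. It determines
\[
 P_\ell=\{e:n^2\pi_e\ge\Lambda_\ell\},\qquad
 S_\ell=U_1\cap\dots\cap U_\ell,\qquad
 D=\bigcup_{\ell=1}^h(P_\ell\setminus U_\ell),
\]
with $S_0=[n]^2$. The \emph{level} of a pair $e$ is
$\lev(e)=\max\{\ell:e\in S_\ell\}$. Viewing $L$ as a symmetric matrix indexed by
pairs, put
\[
 L^\triangle_{ee'}=L_{ee'}\big(\one_{\lev(e')\ge\lev(e)}+\one_{\lev(e')>\lev(e)}\big),
 \quad
 \hat F_e=(\hat G_{\lev(e)}+\hat G_{\lev(e)+1})_e,\quad
 F'_{e'}=\sum_e\pi_eL^\triangle_{ee'} .
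\]
The five \emph{tests} of the state, all with entries in $[-1,1]$, are
\[
 \tfrac12\hat F,\qquad \tfrac12F',\qquad \one_D,\qquad M',\qquad
 \Big(\tfrac12\sgn\big(\tfrac1n-\textstyle\sum_l\pi_{il}\big)
 +\tfrac12\sgn\big(\tfrac1n-\sum_k\pi_{kj}\big)\Big)_{ij}.
\]
The triangular form ensures that the interaction between two levels is estimated
from the sparser one, where the noise is lower.

\begin{algorithm}[ht]
\caption{Reweighting by levels, for given anchors and instructions}
\label{alg:levels}
\begin{algorithmic}[1]
\STATE $\pi\leftarrow$ uniform on $[n]^2$; \ $\hat G_0\leftarrow$ anchor
estimate; \ $U_\ell\leftarrow\emptyset$ and $\hat G_\ell\leftarrow0$ for
$1\le\ell\le h$
\FOR{each instruction}
\IF{it is \textsc{Enlarge}$(\ell)$}
\STATE $U_\ell\leftarrow U_\ell\cup P_\ell$
\STATE for each $m\ge\ell$, $\hat G_m\leftarrow\hat G(S_m,B)$ clipped to $[0,1]$,
where $B$ is the next unused block of level $m$
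\ELSIF{it is \textsc{Reweight}$(f)$, where $f$ is a current test or its negative}
\STATE $\pi_e\leftarrow\pi_e\exp(\eps f_e)$ for all $e$, then normalize $\pi$
\ENDIF
\ENDFOR
\STATE round $\pi$ to a coupling as in \cite{awr} and output it
\end{algorithmic}
\end{algorithm}

We run Algorithm~\ref{alg:levels} on every tuple of
$\lceil\eps^{-2}\log(4\Lambda_1/\eps)\rceil$ pairs and every \emph{admissible}
instruction sequence. A sequence is admissible if it has at most
$2\eps^{-2}\log n$ reweightings and, for each $\ell$, at most $2\ell^2/\eps$
instructions \textsc{Enlarge}$(\ell)$. Such a sequence never runs out of blocks.
Since $P_h=\emptyset$, every level is smaller than $h$.

\medskip\noindent\textbf{Reusing one bit.}
By flipping bits at random if necessary, we may assume $\tau\le1/2$. Let
$\varphi$ be a smooth step with values in $[0,1]$, equal to $1$ below
$\theta-\gamma/2$ and to $0$ above $\theta+\gamma/2$. We build it from
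$e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$, which gives the standard bound
\begin{equation}
\label{eq:gevrey}
 \|\varphi^{(r)}\|_\infty\le(cr^2/\gamma)^r\qquad(r\ge1).
\end{equation}

\begin{algorithm}[ht]
\caption{Matching from one bit per node}
\label{alg:bit}
\begin{algorithmic}[1]
\STATE multiply each $a_k$ and each $b_l$ by an independent uniform variable on
$[0,1]$, obtaining $x,y\in[-1,1]^n$
\STATE $\hat G^0\leftarrow$ anchor estimate
\FOR{$t=0,\dots,T-1$, where $T=O(\log\log n)$ is set in Section~\ref{sec:bitproof}}
\STATE $\hat G^{t+1}\leftarrow\frac{4}{\tau n}\,
L\otimes\big(\varphi(\hat G^t)\odot xy^\top\big)$, with $\varphi$ applied entrywise
\ENDFOR
\STATE output $\varphi(\hat G^T)$
\end{algorithmic}
\end{algorithm}

\section{Illustrations}
\label{sec:examples}

The following examples are theoretical; we report no numerical experiments.

\subsection{A highly symmetric graph}

Let the second graph have node set $\mathbb F_2^{2m}$, with $u$ and $v$ adjacent
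when the symplectic form $[u,v]$ equals $1$. Take adjacency matrices and $q=1$.
This graph has VC dimension $\log_2n$. Fewer than $\log_2n$ anchors never
determine an isomorphism, because $v\mapsto v+[v,w]w$ fixes every anchor
orthogonal to $w$. Any two rows differ in $n/2$ positions, so the graph is
$\frac12$-resolved.

Let an adversary form the first graph by changing up to $n/5$ adjacencies at every
node and relabeling. By \eqref{eq:resolved}, the latent matching is
$(\frac14,\frac1{20})$-separated. Theorem~\ref{thm:bit} recovers it in polynomial
time from one bit per node, even if partners' bits agree with probability only
$0.51$.

\subsection{General cost tensors and the need for features}

The proofs of Theorems~\ref{thm:all} and~\ref{thm:bit} use only that
$L_{ijkl}=L_{klij}\in[0,1]$. In this generality, features are necessary under the
Exponential Time Hypothesis, which rules out a deterministic polynomial-time
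additive approximation scheme for the value of a free game \cite{aim}.

To see this, take a free game with question sets $X,Y$ of equal size and answers
in $\mathbb Z_m$. Use $(X\sqcup Y)\times\mathbb Z_m$ as the node set on both
sides. A pair $((z,u),(z,u'))$ gives the answer $u'-u$ to question $z$, and all
other pairs abstain. Set $L_{ee'}=0$ if $e$ and $e'$ give accepted answers to one
question from $X$ and one from $Y$, and $L_{ee'}=1$ otherwise. A coupling defines
randomized strategies, so $\min_\Pi J=1-\frac12\mathrm{value}$, and a bijection
$\sigma$ attains the minimum. Approaching $J(\pi_\sigma)$ without features would
therefore approximate the value of the game.

\section{Discussion and conclusion}

In FGW, features enter as a linear term of the objective. We have used them in a
second way, to estimate the structural gradient at a matching that is not yet
known. This gives polynomial-time guarantees with bounded information per node
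and no probabilistic model for the edges.

The results have limits. The features must be independent across nodes and of the
structure. Theorem~\ref{thm:all} competes with the latent matching, which need not
minimize FGW. Its error is additive, so it says little about sparse adjacency
matrices, and its exponent is large. We do not know whether it holds with $d=1$,
or whether the factor $\log(1/\iota)$ in the exponent is necessary. Graphs of
different sizes and barycenters are natural next steps.

\section{Supplementary Material}
\label{sec:proofs}

\subsection{Proofs}

In the analysis we relabel the second graph so that $\sigma$ is the identity.
Thus $G_{ij}=\frac1n\sum_kL_{ijkk}$.

\subsubsection{Bounds}

\begin{lemma}
\label{lem:tail}
Let $S$ be a fixed set of at most $\eta n^2$ pairs and $B$ a fixed block. For
every pair $(i,j)$,
\[
 \Prob\Big(\big|\hat G(S,B)-L\otimes(\one_S\odot\pi_\sigma)\big|_{ij}>\eps\Big)
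 \le\exp\Big(2-\frac{\eps}{17}\sqrt{|B|\tau^2/\eta}\Big).
\]
\end{lemma}

\begin{proof}
Put $w_{kl}=L_{ijkl}\one_{(k,l)\in S}$ and $v=n\sqrt{\eta|B|}$. The error,
multiplied by $n\tau|B|$, is
\[
 \sum_{r\in B}\sum_kw_{kk}(a_k^rb_k^r-\tau)
 +4\,\E_A\sum_{r\in B}\ \sum_{k\in A,\,l\notin A}w_{kl}a_k^rb_l^r ,
\]
where $A$ is a uniformly random subset of $[n]$. Let $p\ge2$. By symmetrization
and Khintchine's inequality, the first sum has $L^p$ norm at most $2\sqrt p\,v$.
For fixed $A$, the second sum is a polynomial of degree two in independent fair
signs, with $L^2$ norm at most $v$. By hypercontractivity
\cite[Theorem~9.21]{odonnell}, its $L^p$ norm is at most $(p-1)v$. So the error
has $L^p$ norm at most $6p\sqrt{\eta/(|B|\tau^2)}$. Apply Markov's inequality
with $p=\frac\eps{17}\sqrt{|B|\tau^2/\eta}$, noting that $6/17<1/e$. If this $p$
is below $2$, the claim is trivial.
\end{proof}

\begin{lemma}
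\label{lem:score}
Let $d=1$, and let $\mathcal F$ be a family of $\exp(O(\log^2n))$ maps
$[n]\to[n]$ that does not depend on the features. Let $\mathrm{fix}(f)$ be the
fraction of fixed points of $f$. With probability $1-o(1)$,
\[
 \Big|\frac1n\sum_ia_ib_{f(i)}-\tau\,\mathrm{fix}(f)\Big|\le3n^{-1/3}
 \qquad\text{for all }f\in\mathcal F .
\]
\end{lemma}

\begin{proof}
Given $b$, the $a_i$ are independent with means $\tau b_i$. So Hoeffding's
inequality applies to $\sum_i(a_i-\tau b_i)b_{f(i)}$. It remains to bound
$\sum_{f(i)\ne i}b_ib_{f(i)}$. The edges $\{i,f(i)\}$ split into two forests, one
of which consists of one edge from each cycle. Along a forest, the products
$b_ib_{f(i)}$ are independent fair signs. Each of the three sums thus exceeds
$n^{2/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$. Take a
union bound.
\end{proof}

\subsubsection{Arbitrary graphs: proof of Theorem~\ref{thm:all}}

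We prove the theorem with error $24\eps$; the statement follows by rescaling
$\eps$.

\paragraph{Parameters and running time.}
If the exponent defining $\Lambda_1$ is large enough, then
$\Lambda_{\ell+1}\ge2\Lambda_\ell$ and $\Lambda_{\ell+2}\ge\exp(\Lambda_\ell)$.
Hence $h\le2\log^*n+3$. The number of reserved coordinates is at most
\[
 \sum_{\ell\le h}\frac{2\ell^3}{\eps}\Big(\frac{\eps^2d}{8\ell^5}+1\Big)
 \le\frac{\eps d}{2}+\frac{2h^4}{\eps}\le\eps d .
\]
So the blocks exist and $0\le M-M'\le\eps$. With $R=2\eps^{-2}\log n$, the number
of admissible sequences is at most
$(R+1)10^{R}(1+h(R+1))^{2h^3/\eps}=n^{O(\eps^{-2})}$. Multiplying by the number of
anchor tuples gives the stated time.

\paragraph{A guided run.}
We single out one run, whose choices may depend on $\sigma$. In any state, let
$G_\ell=L\otimes(\one_{S_\ell}\odot\pi_\sigma)$, so that $G_0=G$. Define the error
set and the \emph{weight} of the estimate $\hat G_\ell$ by
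\[
 \mathcal E_\ell=\{e:|\hat G_\ell-G_\ell|_e>\eps\},\qquad
 w_\ell=\pi_\sigma(\mathcal E_\ell)+\Lambda_{\ell+1}|\mathcal E_\ell|/n^2 .
\]
For independent uniform true anchors, Hoeffding's inequality gives
$\E w_0\le\eps$. Fix anchors with $w_0\le\eps$; they do not depend on the
features. Then choose each instruction by the first rule that applies:
\begin{enumerate}
\item if $\pi_\sigma(P_\ell\setminus U_\ell)>\eps/(2\ell^2)$ for some $\ell$,
perform \textsc{Enlarge}$(\ell)$ for the least such $\ell$;
\item if $\ip{f}{\pi_\sigma-\pi}>\eps$ for a test or negated test $f$, perform
\textsc{Reweight}$(f)$ for the first such $f$;
\item otherwise stop.
\end{enumerate}
Each \textsc{Enlarge}$(\ell)$ raises $\pi_\sigma(U_\ell)$ by more than
$\eps/(2\ell^2)$, so it occurs at most $2\ell^2/\eps$ times. The divergence
$\mathrm{KL}(\pi_\sigma\|\pi)$ starts at $\log n$. By Hoeffding's lemma, a
reweighting lowers it by
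\[
 \eps\ip{f}{\pi_\sigma}-\log\sum_e\pi_e\exp(\eps f_e)
 \ge\eps\ip{f}{\pi_\sigma-\pi}-\eps^2/2\ge\eps^2/2 .
\]
The guided run therefore stops and is admissible, so it is among the runs
performed.

\paragraph{Accuracy of the estimates.}
Consider a computation of $\hat G_\ell$, with $\ell\ge1$, in the guided run. Its
history depends only on the unreserved coordinates and on the blocks already used.
Given this history, $S_\ell$ is fixed and the new block has its original law.
Every set $P_\ell$ has at most $n^2/\Lambda_\ell$ elements, so
$|S_\ell|\le|U_\ell|\le2\ell^2n^2/(\eps\Lambda_\ell)$. Clipping does not increase
errors. By Lemma~\ref{lem:tail}, each pair belongs to $\mathcal E_\ell$ with
conditional probability at most
\[
 \exp\Big(2-\frac1{68}\sqrt{\eps^5\iota\Lambda_\ell/\ell^7}\Big)
 \le\exp(-2\Lambda_\ell^{1/4})=\Lambda_{\ell+1}^{-2},
\]
by the choice of $\Lambda_1$ and because $\Lambda_\ell\ge2^{\ell-1}\Lambda_1$. The
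conditional mean of $w_\ell$ is thus at most $2/\Lambda_{\ell+1}$. The total
weight of all these computations has mean at most
$\sum_\ell4\ell^3/(\eps\Lambda_{\ell+1})\le\eps\delta$. The initial values
$\hat G_\ell=0$ are exact, and $\hat G_\ell$ is recomputed whenever $S_\ell$
changes. So, with probability at least $1-\delta$, the final state satisfies
\begin{equation}
\label{eq:weights}
 \sum_{\ell=0}^hw_\ell\le2\eps .
\end{equation}

\paragraph{The final state.}
Assume \eqref{eq:weights}. The first rule does not apply, so
$\pi_\sigma(D)\le\eps$. The test $\one_D$ then gives $\pi(D)\le2\eps$. Define
\[
 F_e=\sum_{e'}L^\triangle_{ee'}(\pi_\sigma)_{e'}=(G_{\lev(e)}+G_{\lev(e)+1})_e ,
 \qquad
 \mathcal E=\{e:e\in\mathcal E_{\lev(e)}\cup\mathcal E_{\lev(e)+1}\}.
\]
Then $|F-\hat F|\le2\eps+2\cdot\one_{\mathcal E}$. A pair $e$ of level $\ell$ is
not in $U_{\ell+1}$. If also $e\notin D$, then $e\notin P_{\ell+1}$, which means
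$n^2\pi_e<\Lambda_{\ell+1}\le\Lambda_{\ell+2}$. By \eqref{eq:weights},
$\pi_\sigma(\mathcal E)+\pi(\mathcal E\setminus D)\le2\eps$. Hence
\begin{equation}
\label{eq:Ferror}
 \ip{|F-\hat F|}{\pi_\sigma+\pi}\le4\eps+2(2\eps+2\eps)=12\eps .
\end{equation}
Since $L^\triangle_{ee'}+L^\triangle_{e'e}=2L_{ee'}$, we have
$J(\pi_\sigma)=\ip{F}{\pi_\sigma}$ and $J(\pi)=\ip{F'}{\pi}$. By definition,
$\ip{F}{\pi}=\ip{F'}{\pi_\sigma}$. Therefore
\[
 J(\pi_\sigma)-J(\pi)=\ip{F-\hat F}{\pi_\sigma-\pi}
 +\ip{\hat F}{\pi_\sigma-\pi}+\ip{F'}{\pi_\sigma-\pi}.
\]
By \eqref{eq:Ferror} and the first two tests, this is at most $16\eps$ in absolute
value. The test $M'$ gives $|\ip{M}{\pi_\sigma-\pi}|\le2\eps$.

The last test shows that the $\ell_1$ errors of the two marginals of $\pi$ add up
to at most $2\eps$. The rounding of \cite[Lemma~7]{awr} returns a coupling within
twice this sum of $\pi$ in $\ell_1$. It changes $J$ by at most $8\eps$ and
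$\ip{M}{\cdot}$ by at most $4\eps$. \qed

\subsubsection{Reusing the features}

We now analyze Algorithm~\ref{alg:bit} for fixed anchors. The couples
$(x_k,y_k)$ are independent, with $\E x_ky_k=\tau/4$ and density
$\rho(u,v)=(1+\tau\sgn u\sgn v)/4\in[\frac18,\frac38]$ on $[-1,1]^2$. All iterates
are smooth functions of $(x,y)$. For a list $I$ of $r$ of these $2n$ variables,
with repetitions allowed, write $\nabla_I=n^{r/2}\partial_I$.

The \emph{pattern} of a tuple of nodes is the partition of its positions according
to equal values. For a pattern $\mathcal P$, let $|\mathcal P|$ be its number of
classes and $\mathrm{ex}(\mathcal P)=\sum_{Q\in\mathcal P}(|Q|-2)_+$.

\begin{lemma}[Moment expansion]
\label{lem:moment}
Let $\chi$ and $f_{kl}$ be smooth functions of $(x,y)$, let
$V=\frac1n\sum_{k,l}f_{kl}x_ky_l$, and let $p$ be even. Then
\[
 |\E\chi V^p|\le16^{2p}\sum_{\mathcal P}n^{-\mathrm{ex}(\mathcal P)/2}\,
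 n^{-|\mathcal P|}
 \sum_{\substack{(k_1,l_1,\dots,k_p,l_p)\\ \text{of pattern }\mathcal P}}\
 \max_{|I|\le2p}\E\Big|\nabla_I\Big(\chi\prod_{s=1}^pf_{k_sl_s}\Big)\Big| .
\]
The same bound, with tuples of length $p$, holds for $V=n^{-1/2}\sum_kf_kx_k$ and
for $V=n^{-1/2}\sum_kf_ky_k$.
\end{lemma}

\begin{proof}
We use an integration by parts of Stein type. Let
$g(v)=\int u\rho(u,v)\,du=\frac\tau4\sgn v$, and set
\[
 W_1(u,v)=\int_u^1\Big(z\rho(z,v)-\frac{g(v)}2\Big)dz,\qquad
 W_2(u,v)=\frac12\int_v^1g(z)\,dz .
\]
Both are bounded by $1$. Moreover $W_1$ vanishes at $u=\pm1$ and $W_2$ vanishes at
$v=\pm1$. So every smooth $\Psi$ satisfies
\[
 \E[x_k\Psi]=\E\Big[\frac{W_1}{\rho}(x_k,y_k)\,\partial_{x_k}\Psi
 +\frac{W_2}{\rho}(x_k,y_k)\,\partial_{y_k}\Psi\Big].
\]
The two coefficients are bounded by $8$ and depend only on node $k$. A symmetric
identity holds for $\E[y_k\Psi]$.

Expand $V^p$, and consider a tuple in which exactly $z$ nodes occur once. Apply the
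identity at each of these nodes. No derivative falls on the factors $x,y$ of other
nodes or on their coefficients. The contribution of the tuple is thus at most
$16^zn^{-p-z/2}\max_{|I|=z}\E|\nabla_I(\chi\prod_sf_{k_sl_s})|$. Counting positions
gives $2p=z+2(|\mathcal P|-z)+\mathrm{ex}(\mathcal P)$, that is,
$p+z/2=|\mathcal P|+\mathrm{ex}(\mathcal P)/2$. For a single sum, use the same
count with $p$ positions and the normalization $n^{-p/2}$.
\end{proof}

Let $N^t=\hat G^t-G$. For an integer $m\ge1$, let $K_t(m)$ be the least $K\ge1$
such that
\[
 \|\nabla_IN^t_{ij}\|_{L^{m/|I|}}\le K^{|I|}
 \qquad\text{for all }i,j\text{ and }1\le|I|\le m .
\]
Since $N^0$ is constant, $K_0(m)=1$. Let $\psi_s$ be functions bounded by $1$ that
satisfy \eqref{eq:gevrey}, let $e_s$ be pairs, and let $I_s$ be lists of total
length $r$, where $1\le r\le m$. The chain rule produces at most $r^r$ terms, and
H\"older's inequality gives
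\begin{equation}
\label{eq:chain}
 \Big\|\prod_s\nabla_{I_s}\psi_s(N^t_{e_s})\Big\|_{L^{m/r}}
 \le\big(cr^3K_t(m)/\gamma\big)^r .
\end{equation}

\begin{lemma}[Growth of derivatives]
\label{lem:growth}
For all $t$ and $m$, $\ \log K_t(m)\le c\,t\,3^t\log\frac{2m}{\gamma\tau}$.
\end{lemma}

\begin{proof}
Let $|I|=r\in[1,m]$. In the Leibniz expansion of $\nabla_IN^{t+1}_{ij}$, at most
one derivative falls on the factor $x_k$, and at most one on $y_l$. Such a
derivative fixes the corresponding index and contributes $\sqrt n$. So
$\frac\tau4\nabla_IN^{t+1}_{ij}$ is a sum of at most $(r+1)^2$ terms of the forms
\[
 \frac1n\sum_{k,l}f_{kl}x_ky_l,\qquad \frac1{\sqrt n}\sum_kf_kx_k,\qquad
 \frac1{\sqrt n}\sum_lf_ly_l,\qquad f .
\]
Each coefficient $f$ equals $L_{ijkl}\nabla_{I'}\varphi(G_{kl}+N^t_{kl})$ for some
$k,l$ and some $|I'|\le r$.

Choose an even $p\in[m/r,2m/r]$ and apply Lemma~\ref{lem:moment} with $\chi=1$ (the
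last form needs no expansion). There are at most $(2p)^{2p}$ patterns, and at most
$p^{2p}$ ways to distribute the new derivatives. Each resulting product has total
order at most $pr+2p\le3pr\le6m$. By \eqref{eq:chain}, the $p$-th moment of each
term is at most $(cp)^{4p}(cm^3K_t(6m)/\gamma)^{3pr}$. Taking roots,
\[
 K_{t+1}(m)\le(cm/\gamma\tau)^{13}K_t(6m)^3 .
\]
Iterating gives $\log K_t(m)\le13\sum_{s<t}3^s\log(c\,6^sm/\gamma\tau)$.
\end{proof}

Let $\omega:\mathbb R\to[0,1]$ satisfy \eqref{eq:gevrey}, vanish on
$[-\gamma/4,\gamma/4]$, and equal $1$ outside $(-\gamma/2,\gamma/2)$. Let $\mu$ be
the average of the uniform law on $[n]^2$ and the uniform law on the diagonal. We
measure the error at step $t$ by
\[
 Z_t=\sum_e\mu_e\,\omega(N^t_e)^{24}.
\]
Call a pair $e$ \emph{bad} if $|N^t_e|\ge\gamma/2$. The fraction of bad pairs is at
most $2Z_t$, both in $[n]^2$ and on the diagonal. Let
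$\Delta^t=\varphi(\hat G^t)-\mathrm{Id}$. By separation, at a point $(x,y)$ where
$e$ is not bad, $\Delta^t_e$ vanishes together with all its derivatives.

\begin{lemma}[Contraction]
\label{lem:contract}
For $n^{-3}\le\eta\le1$,
\[
 \E\big[Z_{t+1}\one_{Z_t\le\eta}\big]\le
 \Big(\frac{cK_t(288)^2}{\gamma^3\tau}\Big)^{72}\eta^6+2e^{-\gamma^2\tau^2n/c}.
\]
\end{lemma}

\begin{proof}
Put $p=72$, $m=4p$ and $K=K_t(m)$. For a fixed pair $(i,j)$,
\[
 N^{t+1}_{ij}=\frac4\tau V+\frac4{\tau n}\sum_kL_{ijkk}\Big(x_ky_k-\frac\tau4\Big),
 \qquad V=\frac1n\sum_{k,l}L_{ijkl}\Delta^t_{kl}x_ky_l .
\]
By Hoeffding's inequality, the second term exceeds $\gamma/8$ in absolute value
with probability at most $2e^{-\gamma^2\tau^2n/c}$. Let $\chi=\kappa(Z_t/\eta)$,
where $\kappa$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on
$(-\infty,1]$ and to $0$ on $[2,\infty)$. We have
$Z_{t+1}\le\sum_e\mu_e\one_{|N^{t+1}_e|>\gamma/4}$. By Markov's inequality, it is
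therefore enough to prove
\begin{equation}
\label{eq:goal}
 \E\chi V^p\le(cK/\gamma)^{2p}\eta^{p/12}.
\end{equation}

\emph{Derivatives of the cutoff.} Say that a nonnegative random variable has
\emph{order} $r\ge1$ if its $L^{m/r}$ norm is at most $(cK/\gamma)^r$, and order
$0$ if it is at most $1$. By H\"older's inequality, orders add under products as
long as their sum is at most $m$. For $1\le|I|=r\le2p$, the Leibniz rule and
\eqref{eq:chain} give
\[
 |\nabla_I\,\omega(N^t_e)^{24}|\le\omega(N^t_e)^{(24-r)_+}H_e,
\]
with $H_e$ of order $r$. Then $H=(\sum_e\mu_eH_e^{m/r})^{r/m}$ also has order $r$.
By H\"older's inequality with respect to $\mu$,
$|\nabla_IZ_t|\le Z_t^{(1-r/24)_+}H$. On the event $Z_t\le2\eta$, it follows that
$|\nabla_IZ_t|/\eta\le2\eta^{-r/24}H$.

Now apply the chain rule to $\chi$ and the Leibniz rule to the product. For every
tuple and every $|I|\le2p$, we obtain
\begin{equation}
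\label{eq:pointwise}
 \Big|\nabla_I\Big(\chi\prod_{s=1}^pL_{ijk_sl_s}\Delta^t_{k_sl_s}\Big)\Big|
 \le\eta^{-p/12}\,H'\,\one_{Z_t\le2\eta}\prod_{s=1}^p\one_{(k_s,l_s)\text{ bad}} .
\end{equation}
Here $H'$ depends on the tuple and on $I$, and has order $|I|\le m/2$. In
particular, $\|H'\|_{L^2}\le(cK/\gamma)^{2p}$.

\emph{Summation over a pattern.} A pattern $\mathcal P$ defines a multigraph on its
classes, with one edge for each couple of positions $(k_s,l_s)$. Deleting at most
$\mathrm{ex}(\mathcal P)$ edges makes all degrees at most two. What remains is a
union of paths and cycles, possibly loops. It contains
$\nu\ge(p-\mathrm{ex}(\mathcal P))/3$ vertex-disjoint edges or loops. Keeping only
their indicators gives
\[
 n^{-|\mathcal P|}\sum_{\text{tuples of pattern }\mathcal P}\
 \prod_{s=1}^p\one_{(k_s,l_s)\text{ bad}}\le(2Z_t)^\nu .
\]
Use \eqref{eq:pointwise} and the Cauchy--Schwarz inequality, jointly over the tuple
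and $(x,y)$. The pattern then contributes to the sum in Lemma~\ref{lem:moment} at
most
\[
 n^{-\mathrm{ex}(\mathcal P)/2}\,\eta^{-p/12}(cK/\gamma)^{2p}\,
 \eta^{(p-\mathrm{ex}(\mathcal P))/6}\le(cK/\gamma)^{2p}\eta^{p/12},
\]
because $\eta\ge n^{-3}$. The number of patterns is an absolute constant, so
\eqref{eq:goal} follows.
\end{proof}

\subsubsection{One noisy bit: proof of Theorem~\ref{thm:bit}}
\label{sec:bitproof}

Let $\eta_0=\frac\delta4(\gamma\tau/2)^{c}$ and $\eta_{t+1}=\eta_t^4$. Let $T$ be
the first index with $\eta_T<1/(2n^2)$, so that $T=O(\log\log n)$. Since
$(t+1)3^t/4^t$ is bounded, Lemma~\ref{lem:growth} shows that, for a large enough
exponent in $\eta_0$, the coefficient of $\eta^6$ in Lemma~\ref{lem:contract} is
at most $1/\eta_t$ for every $t$. For $t<T$ we have $\eta_t\ge n^{-3}$. So Markov's
inequality gives
\[
 \Prob(Z_t\le\eta_t,\ Z_{t+1}>\eta_{t+1})\le\eta_t+2n^{12}e^{-\gamma^2\tau^2n/c}.
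\]
If the anchors satisfy $Z_0\le\eta_0$, then $Z_T\le\eta_T$ with probability at
least $1-2\eta_0-o(1)$. Every pair has $\mu$-mass at least $1/(2n^2)$. So in that
case no pair is bad, and the output is the permutation matrix of $\sigma$.

For $k_0$ random anchors, Hoeffding's inequality gives
$\E Z_0\le2e^{-k_0\gamma^2/8}\le\eta_0^2$. Thus $Z_0\le\eta_0$ with probability at
least $1-\eta_0$. This proves (i).

For (ii), run the algorithm on all $n^{2k_0}$ tuples of pairs. One of them, which
does not depend on the features, has $Z_0\le\eta_0$. Keep the outputs that are
$(\theta,\gamma)$-separated bijections $f$, and return one that maximizes
$\sum_ia_ib_{f(i)}$.

It remains to check that $\sigma$ wins this comparison. By Hoeffding's inequality
and a union bound, every separated bijection can be obtained by thresholding the
anchor estimate of some $O(\gamma^{-2}\log n)$ pairs. So there are
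$\exp(O(\log^2n))$ separated bijections. If $f$ is one of them and $f(i)\ne i$, then
$(L\otimes\pi_f)_{ii}-G_{ii}\ge2\gamma$, which forces
$\mathrm{fix}(f)\le1-2\gamma$. By Lemma~\ref{lem:score}, with probability $1-o(1)$
the identity has a strictly larger score than every such $f$. \qed

\subsubsection{Exact computation: proof of Corollary~\ref{cor:exact}}

Write $\lambda=1-\alpha$, $\zeta=10^{-3}s\tau$ and $\beta=\lambda\zeta$. The
assumptions say that $\lambda\le\zeta s$ and $G_{ii}\le\beta$. By
\eqref{eq:resolved}, $G_{ij}\ge s-\beta$ for $j\ne i$. So $\sigma$ is
$(s/2,s/4)$-separated, and Theorem~\ref{thm:bit} finds it. We now prove that it is
the unique minimizer.

For each tuple of $\lceil cs^{-2}\log n\rceil$ pairs, consider the map that sends
$i$ to the first minimizer of row $i$ of the anchor estimate. Let $\mathcal F$
consist of these maps and the identity, and assume the conclusion of
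Lemma~\ref{lem:score}.

Let $\pi\in\Pi$ satisfy $E_\alpha(\pi)\le E_\alpha(\pi_\sigma)$. Since
$E_\alpha(\pi_\sigma)\le2\lambda$ and $\alpha\ge1/2$, we have $J(\pi)\le4\lambda$.
Sampling pairs from $\pi$ shows that one of the anchor estimates is within $s/8$ of
$L\otimes\pi$ in every entry. Let $f\in\mathcal F$ be its map. By
\eqref{eq:resolved}, $(L\otimes\pi)_{ij}<s/4$ implies $j=f(i)$. Markov's inequality
gives
\[
 \pi\{(i,j):j\ne f(i)\}\le16\lambda/s\le16\zeta .
\]
As $M_{ij}=(1-a_ib_j)/2$ and $\lambda\ip{M}{\pi-\pi_\sigma}\le J(\pi_\sigma)\le\beta$,
we get
\[
 \frac\tau2\big(1-\mathrm{fix}(f)\big)-16\zeta-o(1)
 \le\ip{M}{\pi-\pi_\sigma}\le\zeta .
\]
So the off-diagonal mass $u$ of $\pi$ is at most
$34\zeta/\tau+16\zeta+o(1)\le s/10$. Let $\xi=\pi-\pi_\sigma$, which has $\ell_1$
norm $2u$. Then
\[
 0\ge E_\alpha(\pi)-E_\alpha(\pi_\sigma)
 =\lambda\ip{M}{\xi}+\alpha\big(2\ip{G}{\xi}+\ip{L\otimes\xi}{\xi}\big)
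 \ge-\lambda u+\alpha\big(2(s-2\beta)u-4u^2\big)\ge\frac{su}2 .
\]
Hence $u=0$ and $\pi=\pi_\sigma$. \qed

\end{document}
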